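# Sampled Times Alone Give Zero Loss in Rectified Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flows fit a vector field to the displacements of paired source and target points. Reu, Dromigny, Bronstein and Vargas showed that, with finitely many pairs and sampled times, this fit can be exact even when the interpolating lines intersect. Their proof controls the intersections and then evaluates a conditional expectation. We give a two-sentence proof that needs neither step. Independently sampled times are almost surely distinct, so the time identifies the pair, and a field that ignores position attains zero loss. We also determine exactly which data-independent ways of sampling the times make the result true.

## 1 Introduction

Flow-based generative models carry a source distribution to a target distribution along a learned ordinary differential equation (ODE) [Lipman et al., 2023]. Sampling is cheaper when the trajectories are straight. Rectified Flows [Liu et al., 2023] pursue straightness by retraining on pairs produced by an earlier model, so that each training target is a function of its source.

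One might expect intersecting interpolants to prevent an exact fit, since a field cannot take two values at one point. Reu et al. [2025] show otherwise. Their main result (Proposition 2, "The Minimizer Memorizes") states that some vector field has zero empirical loss. Their proof, the only earlier one we know, argues that the sampled points avoid the intersections.

In this paper, we observe that the positions of these points can be ignored. The field also receives the time as an input, and the time already tells the training pairs apart.

**Contributions.** In Section 3, we obtain the result of Reu et al. from one explicit formula (Proposition 1). Their statement mentions uniform times only as an example, so we also cover every data-independent sampling scheme for which it is true (Proposition 2). The first proof does not depend on the second, and neither uses a result from the cited papers.

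## 2 Background

**Notation.** Let $D,N,m\ge 1$. Let $\pi_0,\pi_1$ be probability densities on $\mathbb R^D$, and let $T$ be a measurable map with $T_\#\pi_0=\pi_1$. Draw $Z_0^{(1)},\dots,Z_0^{(N)}$ independently from $\pi_0$ and set $Z_1^{(i)}=T(Z_0^{(i)})$. Pair $i$ receives $m$ sampled times $t^{(i,j)}\in[0,1]$. Its displacement, interpolating line and set of times are

$$
\Delta_i=Z_1^{(i)}-Z_0^{(i)},\qquad
\ell_i(t)=(1-t)Z_0^{(i)}+tZ_1^{(i)},\qquad
S_i=\{t^{(i,1)},\dots,t^{(i,m)}\}.
$$

**Rectified Flows.** The empirical loss of a field $v:\mathbb R^D\times[0,1]\to\mathbb R^D$ is

$$
L_{\mathrm{MC}}^{\mathrm{det}}(v)=\frac1{Nm}\sum_{i=1}^N\sum_{j=1}^m
\bigl\|\Delta_i-v\bigl(\ell_i(t^{(i,j)}),\,t^{(i,j)}\bigr)\bigr\|^2. \tag{1}
$$

As in Reu et al., the field is chosen after the pairs and times are drawn, and is then a deterministic function of $(z,t)$. Existence is meant almost surely. This qualifier is implicit in their proof, and Counter Example 1 shows that it is needed.

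**Memorization and Interpolation.** Gao and Li [2024] and Bertrand et al. [2025] study the exact flow matching minimizer for a continuous source and a finite target set. The loss (1) is different because it constrains the field at only finitely many inputs. It is closer to the finite-sample expressivity problem of Zhang et al. [2017], who fit arbitrary labels by projecting the inputs onto a line on which they remain distinct. We use the same standard idea. Our observation is that the time axis is such a line.

## 3 Rectified Flow Interpolation: Time Identifies the Pair

This section states the results and compares the argument with the original one. Proofs are in Appendices A and B.

### 3.1 Theoretical Results

We begin with the theorem of Reu et al., together with an explicit minimizer.

**Proposition 1 (Time Alone Fits the Data).** *Suppose that times belonging to different pairs are independent, and that each time has a law without atoms, such as the uniform law. Then the field*

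$$
v(z,t)=\sum_{i=1}^N\Delta_i\,\mathbf 1\{t\in S_i\} \tag{2}
$$

*satisfies $L_{\mathrm{MC}}^{\mathrm{det}}(v)=0$ almost surely.*

The dimension, the sample sizes and the map $T$ are unrestricted, and the lines may intersect in any way. Some condition on the times, however, is unavoidable.

**Counter Example 1 (A Shared Fixed Time Can Force Positive Loss).** *Fix $s\in(0,1)$, and take $\pi_0=\mathcal N(0,I_D)$ and $T(z)=-\frac{1-s}{s}z$. Almost surely on the event that two different pairs both use the time $s$, every field has positive loss.*

For $s=1/2$, this is the coupling $Z_1=-Z_0$ of Hertrich et al. [2025], which Reu et al. also use up to a translation. It turns out to capture the only obstruction.

**Proposition 2 (All Admissible Sampling Schemes).** *Let the times have any joint law, independent of the pairs. A zero-loss field exists almost surely for every choice of $\pi_0,\pi_1,T$ if and only if*

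$$
\mathbb P(s\in S_i\cap S_k)=0\qquad\text{for all } s\in(0,1)\text{ and all } i\ne k. \tag{3}
$$

Condition (3) allows, for example, one uniformly random grid shared by all pairs, with or without the endpoints $0$ and $1$.

We now return to the setting of Proposition 1 and record three consequences of formula (2).

**Remark 1 (Recovering the Pairings).** Reu et al. note that a training pair is recovered when the integrator uses that pair's sampled times. The field (2) has this property. Start at $x_0=Z_0^{(i)}$ and set $x_j=x_{j-1}+h_j\,v(x_{j-1},t^{(i,j)})$, where $h_1+\dots+h_m=1$. Every evaluation returns $\Delta_i$, so $x_m=Z_1^{(i)}$.

**Remark 2 (A Smooth Minimizer).** Lagrange interpolation gives an $\mathbb R^D$-valued polynomial $p$ of degree less than $Nm$ that equals $\Delta_i$ on each $S_i$. The field $(z,t)\mapsto p(t)$ has zero loss, and it is smooth, bounded and constant in $z$. Its exact flow is the translation $z\mapsto z+\int_0^1p(t)\,dt$, which cannot reproduce two pairs with different displacements. This confirms the caution of Reu et al. that zero loss alone does not guarantee recovery of the pairings.

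**Remark 3 (Noisy Interpolants).** Since (2) ignores $z$, its loss stays zero if arbitrary noise is added to the positions $\ell_i(t^{(i,j)})$ while the times and the targets $\Delta_i$ are kept. Such noise therefore does not remove zero-loss fields from this finite problem.

### 3.2 Comparison with the Original Proof

The proof of Reu et al. has four steps:

1. Form the empirical joint law of endpoints, times and interpolated positions.
2. Argue that the intersections of the lines are sampled with probability zero.
3. Deduce that conditioning on position and time gives the same expected displacement as conditioning on the endpoints as well.
4. Define the field as this conditional expectation and substitute it into the loss.

The proof of Proposition 1 keeps only the final substitution. Everything before it is replaced by the fact that independent continuous draws do not tie. The proof uses no property of $\pi_0$, $\pi_1$ or $T$, and it does not use that the interpolants are straight.

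When pairs share times, the field must also look at position. For this extension in Proposition 2, we use the idea of their second step, reduced to the fact that a nonzero affine function has at most one zero. Conditional expectations are again unnecessary for defining the field.

## 4 Conclusion

The finite-sample Rectified Flow loss can be made zero because each independently sampled time belongs to exactly one training pair. This gives an explicit minimizer without any analysis of where the interpolants meet.

**Limitations.** Like the original proposition, our results concern the existence of a minimizer on a fixed finite sample. They do not determine which minimizer an optimizer finds. They also do not address training with freshly resampled times, so Remark 3 does not dispute the benefits of noise that Reu et al. observe experimentally.

## References

Q. Bertrand, A. Gagneux, M. Massias and R. Emonet. On the closed-form of flow matching: Generalization does not arise from target stochasticity. arXiv:2506.03719, 2025.

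W. Gao and M. Li. How do flow matching models memorize and generalize in sample data subspaces? arXiv:2410.23594, 2024.

J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025. arXiv:2505.19712.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

T. Reu, S. Dromigny, M. Bronstein and F. Vargas. Gradient variance reveals failure modes in flow-based generative models. *NeurIPS*, 2025. arXiv:2510.18118.

C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017. arXiv:1611.03530.

## A Proofs - Main Result

**Proposition 1.** *If times belonging to different pairs are independent and have laws without atoms, then $v(z,t)=\sum_i\Delta_i\mathbf 1\{t\in S_i\}$ has zero loss almost surely.*

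*Proof.* Two independent random variables with atomless laws are equal with probability zero, so the finite sets $S_1,\dots,S_N$ are almost surely pairwise disjoint. Then $v(z,t^{(i,j)})=\Delta_i$ for all $z,i,j$, and every summand of (1) vanishes. ∎

## B Proofs - Other Sampling Schemes

**Counter Example 1.** *Let $s\in(0,1)$, $\pi_0=\mathcal N(0,I_D)$ and $T(z)=-\frac{1-s}{s}z$. For $i\neq k$, almost surely on the event $\{s\in S_i\cap S_k\}$, every field has positive loss.*

*Proof.* The law $\pi_1=T_\#\pi_0$ is a nondegenerate Gaussian, so it has a density. Every line passes through the origin at time $s$, while $\Delta_i=-Z_0^{(i)}/s$ and $\Delta_k=-Z_0^{(k)}/s$ differ almost surely. If $s\in S_i\cap S_k$, zero loss would require $v(0,s)$ to equal both. ∎

**Proposition 2.** *For times independent of the pairs, a zero-loss field exists almost surely for every $\pi_0,\pi_1,T$ if and only if (3) holds.*

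*Proof.* If (3) fails at some $s$, Counter Example 1 shows that, with positive probability, no zero-loss field exists.

Suppose that (3) holds, and fix $i\ne k$. Since $\pi_0$ and $\pi_1$ have densities, the affine function $\ell_i-\ell_k$ is almost surely nonzero at both $0$ and $1$. It then has at most one zero in $[0,1]$, and any such zero lies in $(0,1)$. This zero is determined by the pairs, which are independent of the times. By (3) and Fubini's theorem, it almost surely lies outside $S_i\cap S_k$.

Thus, almost surely, no two pairs share a training input $(z,t)$. The field that equals $\Delta_i$ at the inputs of pair $i$, for each $i$, and $0$ elsewhere is well defined and has zero loss. ∎
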